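# A Min-Max Theorem for Inverse Median Problems with Variable Coordinates and Equal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n+1$ points of equal weight in $\mathbb{R}^d$. The unbounded inverse 1-median problem with variable coordinates asks for the least total distance $I$ by which the points must be moved to turn a prespecified one of them into a 1-median. All distances are measured by one norm. If the objective value of the prespecified point exceeds the optimum by $G$, then $I\ge G/2$. We determine all norms for which $I=G/2$ whenever the number of points is even. They arise from forests whose inner vertices have even degree. They include the rectilinear norm in every dimension, but the Chebyshev norm only for $d\le 3$. Given the forest, the inverse problem with an even number of points reduces to one minimum cost flow problem. We also show that $I\le CG$ holds with a constant depending only on the norm if and only if the unit ball is a rational polytope in some basis. For the Chebyshev norm with $d$ as part of the input, the problem is strongly $\mathcal{NP}$-hard and has a polynomial 2-approximation algorithm.

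**Keywords:** Location problem, 1-median, inverse optimization, min-max theorem, unimodularity

## 1 Introduction

In inverse optimization the data of a problem are modified as cheaply as possible until a given solution is optimal; Heuberger [13] surveys the area. Ahuja and Orlin [1] showed that the unit-cost $\ell_1$ inverses of the shortest path, assignment and minimum cut problems are solved by one problem of the original kind. The cost of inversion then equals the optimality gap of the given solution. Inverse median problems with variable weights were studied by Burkard, Pleschiutschnig and Zhang [5] and by Burkard, Galavii and Gassner [4].

Baroughi Bonab, Burkard and Alizadeh [2] let the coordinates vary instead. They proved $\mathcal{NP}$-hardness for arbitrary weights under the rectilinear norm and under the Chebyshev norm in the plane. For equal weights they gave linear time algorithms in the rectilinear case and in the unbounded planar Chebyshev case. Both algorithms split the problem into problems on lines. Tour-Savadkoohi and Fathali [16] recently proposed iterative constraint generation methods in the plane. For the classical 1-median problem under the Chebyshev norm in $\mathbb{R}^d$, Hatzl and Karrenbauer [11] found a reformulation as a fractional $b$-matching problem.

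In this paper we ask for which norms the cost of inversion can be read off from the optimality gap. Throughout we use the unbounded model of [2, Section 5.3] with equal weights. Half the gap is always a lower bound. We list all norms for which it is attained for every even number of points. The list contains the two linear time cases just mentioned, and infinitely many norms that do not split into lines. We know of no earlier work on this question, nor on the Chebyshev case with variable coordinates beyond the plane.

Section 2 derives the lower bound. Section 3 introduces forest norms and proves the min-max theorem for even forests and an even number of points. Section 4 shows that it holds for no other norm. In Section 5 we characterize the norms for which the bound is correct up to a constant factor. Section 6 treats the Chebyshev norm in arbitrary dimension. Apart from the classical optimality criterion, each numbered result is proved in the text that precedes it.

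## 2 The inverse 1-median problem and the optimality gap

Let $\|\cdot\|$ be a norm on $\mathbb{R}^d$ with unit ball $B$ and dual ball $B^\circ=\{g: g\cdot x\le\|x\|\text{ for all }x\}$. The subdifferential of the norm at $x$ is the face
$$\partial(x)=\{g\in B^\circ: g\cdot x=\|x\|\}.$$
We have $\partial(0)=B^\circ$, $\partial(-x)=-\partial(x)$ and $\partial(tx)=\partial(x)$ for $t>0$. A point $g\in B^\circ$ is *exposed* if $\partial(a)=\{g\}$ for some $a$. By Straszewicz's theorem, $B^\circ$ is the closed convex hull of its exposed points [14, Section 18]. Coordinate unit vectors are denoted by $\chi_j$.

Let points $P_0,\dots,P_n$ be given, where $P_0=0$ without loss of generality. A *1-median* is a minimizer of
$$f(Z)=\sum_{i=0}^n\|P_i-Z\|.$$
The *optimality gap* is $G=f(0)-\min f$. By $I$ we denote the optimal value of the inverse problem
$$\begin{aligned}\text{(P)}\quad\text{minimize}\quad&\sum_{i=1}^n\|P_i-Q_i\|\\ \text{subject to}\quad& Q_0=0\text{ is a 1-median of }Q_0,Q_1,\dots,Q_n.\end{aligned}$$
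The feasible set is closed and nonempty, so the minimum exists. We allow points to coincide. This makes no difference to the relations between $I$ and $G$, since both depend continuously on the points.

Call $g_0,\dots,g_n\in B^\circ$ *balanced* if $\sum_i g_i=0$. The sum rule for subdifferentials gives the following criterion.

**Lemma 2.1** *(Optimality criterion)* [14, Theorem 23.8] *The point $Z$ is a 1-median if and only if there is a balanced family with $g_i\in\partial(P_i-Z)$ for all $i$.*

In particular, feasibility in (P) is preserved when the $Q_i$ are multiplied by nonnegative numbers. Hence the objective $\sum c_i\|P_i-Q_i\|$ of [2] leads to problem (P) for the points $c_iP_i$, and we may confine ourselves to unit costs.

Put $s(x,g)=\|x\|-g\cdot x$. A balanced family satisfies
$$\sum_i g_i\cdot P_i=\sum_i g_i\cdot(P_i-Z)\le f(Z),$$
with equality if and only if $g_i\in\partial(P_i-Z)$ for all $i$. Together with Lemma 2.1 this yields
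$$G=\min\Big\{\sum_{i=0}^n s(P_i,g_i):\ g_0,\dots,g_n\text{ balanced}\Big\}.\tag{1}$$
Moreover, every minimizing family has $g_i\in\partial(P_i-Z)$ for every 1-median $Z$. For $g\in\partial(y)$ we have
$$s(x,g)=(\|x\|-\|y\|)+g\cdot(y-x)\le 2\|x-y\|,\tag{2}$$
because each of the two terms is at most $\|x-y\|$.

Now take an optimal solution of (P) and a balanced family with $g_i\in\partial(Q_i)$. Then (1) and (2) give $G\le\sum s(P_i,g_i)\le 2I$. We have proved:

**Lemma 2.2** *Every instance satisfies $I\ge G/2$. If equality holds and $Z$ is a 1-median, then there are points $Q_i$ and a balanced family such that*
$$g_i\in\partial(Q_i)\cap\partial(P_i-Z)\quad\text{and}\quad s(P_i,g_i)=2\|P_i-Q_i\|\qquad\text{for all }i.$$

The three points $0,1,1$ on a line have $I=G=1$. So a parity condition is needed for equality even when $d=1$.

**Definition 2.3** *A norm is called exact if $I=G/2$ for every instance in which the number $n+1$ of points is even.*

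Upper bounds on $I$ will come from the following construction. Suppose that $B=\operatorname{conv}\{\pm v_e:e\in E\}$ with $E$ finite, and let $g\in B^\circ$. Write $x=\sum\delta_ev_e$ with $\sum|\delta_e|=\|x\|$. Let
$$D=\{e:\ \delta_e\,g\cdot v_e<|\delta_e|\},\qquad y=\sum_{e\notin D}\delta_ev_e.\tag{3}$$
Then $\|y\|\le\sum_{e\notin D}|\delta_e|=g\cdot y$, so $g\in\partial(y)$. Furthermore,
$$\|x-y\|\le\sum_{e\in D}|\delta_e|,\qquad s(x,g)=\sum_{e\in D}\big(|\delta_e|-\delta_e\,g\cdot v_e\big).$$
Comparing these sums term by term, we obtain:

**Lemma 2.4** *The point $y$ in (3) satisfies $g\in\partial(y)$. In addition:*

*i) If $g\cdot v_e=\pm1$ for all $e$, then $\|x-y\|\le s(x,g)/2$.*

*ii) If $\kappa$ is a positive integer and $\kappa\,g\cdot v_e$ is an integer for all $e$, then $\|x-y\|\le\kappa\,s(x,g)$.*

## 3 The inverse 1-median problem under forest norms

Let $T$ be a forest with edge set $E$ and without isolated vertices. Vertices that are not leaves are called *inner*. We call $T$ *even* if all inner vertices have even degree. In each component choose a leaf as root and direct the edges away from it. Number the remaining leaves of $T$ by $1,\dots,d$. For $x\in\mathbb{R}^d$ define
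$$\|x\|_T=\min_\pi\sum_{(a,b)\in E}|\pi(b)-\pi(a)|,$$
where $\pi$ runs through the real vertex labelings with value $0$ at the roots and value $x_j$ at leaf $j$. In phylogenetics this quantity is known as the Wagner parsimony length [10]. A norm that equals $\|\cdot\|_T$ after a linear change of coordinates is a *forest norm*. It is an *even forest norm* if $T$ can be chosen even.

A forest of $d$ disjoint edges gives the rectilinear norm. For a star with $2k$ leaves, $\|x\|_T$ is the sum of the $k$ largest of the numbers $0,x_1,\dots,x_{2k-1}$ minus the sum of the $k$ smallest. For $k=2$ this is
$$\max\{|x_1+x_2-x_3|,\ |x_1-x_2+x_3|,\ |{-x_1}+x_2+x_3|\}.\tag{4}$$
These three linear forms are independent. Thus the Chebyshev norm in $\mathbb{R}^3$ is an even forest norm.

Let $v_e\in\{0,1\}^d$ be the incidence vector of the leaves reached from a root through $e$. The label differences $\delta_e$ correspond to the representations $x=\sum\delta_ev_e$. Therefore
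$$B=\operatorname{conv}\{\pm v_e:e\in E\},\qquad B^\circ=\{g:|g\cdot v_e|\le1\text{ for all }e\in E\}.$$
For an arbitrarily oriented forest, let $L(T)\subseteq\mathbb{R}^E$ be the space of flows that are conserved at all inner vertices. Such a flow is determined by its values at the leaves $1,\dots,d$. For the orientation above, $g\mapsto(g\cdot v_e)_{e\in E}$ is therefore an isomorphism from $\mathbb{R}^d$ onto $L(T)$. It maps $B^\circ$ onto $L(T)\cap[-1,1]^E$.

Take one copy of $T$ for every point $P_i$, and identify the $n+1$ copies of each leaf, roots included. Call the resulting directed graph $H$. The family $g_0,\dots,g_n$ is balanced if and only if $\varphi_{ie}=g_i\cdot v_e$ is a circulation in $H$ with values in $[-1,1]$. Write $P_i=\sum_e\delta_{ie}v_e$ with $\sum_e|\delta_{ie}|=\|P_i\|_T$. Then (1) is equivalent to
$$\begin{aligned}\text{(C)}\quad\text{maximize}\quad&\sum_{i=0}^n\sum_{e\in E}\delta_{ie}\varphi_{ie}\\ \text{subject to}\quad&\varphi\text{ is a circulation in }H,\\&-1\le\varphi_{ie}\le1\quad\text{for all }i,e.\end{aligned}$$
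Problem (C) has an integral optimal solution. So Lemma 2.4 ii) with $\kappa=1$ gives $I\le G$.

Now assume that $T$ is even and that $n+1$ is even. Then all vertices of $H$ have even degree. The substitution $\varphi=2\xi-1$ turns (C) into a minimum cost flow problem with $0\le\xi\le1$. The supply of a vertex is half the difference between its outdegree and its indegree, which is an integer. Hence there is an optimal $\xi$ with values in $\{0,1\}$, and thus an optimal $\varphi$ with values $\pm1$.

Lemma 2.4 i) now provides points $Q_i$, with $Q_0=0$, such that $g_i\in\partial(Q_i)$ and $\sum\|P_i-Q_i\|\le G/2$. They are feasible by Lemma 2.1 and optimal by Lemma 2.2. Algorithm 1 collects these steps. Its first step consists of $n+1$ linear programs.

---

**Algorithm 1** Finds an optimal solution of (P) for an even forest $T$ and an even number of points.

1. For $i=0,\dots,n$, compute $\delta_{ie}$ with $P_i=\sum_e\delta_{ie}v_e$ and $\sum_e|\delta_{ie}|$ minimum.
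2. Build $H$ and find an optimal solution $\varphi$ of (C) with values $\pm1$.
3. For $i=1,\dots,n$, return $Q_i=\sum\delta_{ie}v_e$, where the sum extends over all $e$ with $\delta_{ie}\varphi_{ie}>0$.

---

**Theorem 3.1** *Under a forest norm, every instance of (P) satisfies $G/2\le I\le G$. Every even forest norm is exact. Given an even forest $T$ and an even number of rational points, Algorithm 1 solves (P) under $\|\cdot\|_T$ in polynomial time, where $T$ is part of the input.*

## 4 The inverse 1-median problem under an exact norm

In this section we assume that the norm is exact and recover a forest from it. We examine first the vertices of $B^\circ$ and then its edges.

### 4.1 The vertices of the dual ball

Let $g$ be an exposed point of $B^\circ$, say $\partial(a)=\{g\}$, and let $v$ be an extreme point of $B$. Put $Z=v-a$. The four points $0,\ v,\ 2Z,\ 2Z-v$ are symmetric about $Z$, so $Z$ is a 1-median.

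Since $\partial(v-Z)=\{g\}$, Lemma 2.2 gives a point $y$ with $g\in\partial(y)$ for which (2) holds with equality at $x=v$. This means
$$\|v\|=\|y\|+\|v-y\|,\qquad g\cdot(y-v)=\|v-y\|.$$
If $y=0$, the second equation gives $g\cdot v=-1$. If $y\ne0$, the first equation and the extremality of $v$ give $y/\|y\|=v$, so $g\cdot v=1$.

The exposed points of $B^\circ$ span $\mathbb{R}^d$. Hence there are at most $2^d$ possibilities for $v$, and we get:

**Lemma 4.1** *For an exact norm, $B$ and $B^\circ$ are polytopes, and $g\cdot v=\pm1$ for all vertices $g$ of $B^\circ$ and $v$ of $B$.*

In the usual terminology, $B^\circ$ is a centrally symmetric 2-level polytope.

Next let $F_1,\dots,F_k$ be faces of $B^\circ$ with $k$ even and $0\in F_1+\dots+F_k$. Choose $a_i$ with $\partial(a_i)=F_i$. Choose $Z$ such that $g\cdot Z$ takes different values at different vertices $g$ of $B^\circ$. Then $\partial(Z)=\{\gamma\}$ and $\partial(-Z)=\{-\gamma\}$ for a vertex $\gamma$. Consider the $k+2$ points
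$$P_0=0,\qquad P_i=Z+a_i\quad(i=1,\dots,k),\qquad P_{k+1}=2Z.$$
By Lemma 2.1, $Z$ is a 1-median. The family of Lemma 2.2 has $g_0=-\gamma$ and $g_{k+1}=\gamma$. Thus $g_1+\dots+g_k=0$ with $g_i\in F_i$.

Fix $i\in\{1,\dots,k\}$, and let $F$ be the face that contains $g_i$ in its relative interior. Then $F\subseteq F_i\cap\partial(Q_i)$. By (2), every $g\in F$ satisfies
$$s(P_i,g)\le2\|P_i-Q_i\|=s(P_i,g_i).$$
So the affine function $s(P_i,\cdot)$ is constant on $F$. On $F_i$ we have $g\cdot P_i=g\cdot Z+\|a_i\|$. Hence $g\cdot Z$ is constant on $F$, and $F$ is a single vertex. This proves:

**Lemma 4.2** *Let the norm be exact. If $k$ is even and $0\in F_1+\dots+F_k$ for faces $F_i$ of $B^\circ$, then there are vertices $g_i\in F_i$ with $g_1+\dots+g_k=0$.*

### 4.2 The edges of the dual ball

Let $\pm v_e$, $e\in E$, be the distinct pairs of opposite vertices of $B$. From now on we identify $g\in\mathbb{R}^d$ with the vector that has the entries $g(e)=g\cdot v_e$. Then $\mathbb{R}^d$ becomes a subspace $L\subseteq\mathbb{R}^E$, and
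$$B^\circ=L\cap[-1,1]^E.$$
All vertices of $B^\circ$ have entries $\pm1$, and each equation $g(e)=1$ defines a facet. Put
$$U=\{(g-g')/2:\ g,g'\text{ adjacent vertices of }B^\circ\}\subseteq\{0,\pm1\}^E.$$

A set of vectors is *unimodular* if, whenever one member is a linear combination of linearly independent members, the coefficients are integers. We first show that $U$ is unimodular. This step follows the connection between Minkowski sums and unimodular edge directions developed by Danilov and Koshevoy [7].

Let $u=\sum_{j=1}^r\alpha_ju_j$ with $u,u_j\in U$ and the $u_j$ independent. Choose edges $[g_j,g_j+2u_j]$ of $B^\circ$. Let $\beta_j\in[0,1)$ be the fractional part of $\alpha_j$. The vector $w=\sum\beta_ju_j=u-\sum\lfloor\alpha_j\rfloor u_j$ is an integer combination of members of $U$. Since $B^\circ=-B^\circ$, it follows that $-2w$ is a sum of an even number of vertices. Thus
$$\sum_{j=1}^r(g_j+2\beta_ju_j)+\sum_{j=1}^r(-g_j)-2w=0$$
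expresses $0$ as a sum of points from an even number of faces. Of these faces, $r$ are edges and the others are vertices. Lemma 4.2 gives $w=\sum\varepsilon_ju_j$ with $\varepsilon_j\in\{0,1\}$. By independence $\beta_j=\varepsilon_j$, so $\beta_j=0$. Hence $U$ is unimodular.

Next we prove that all $u,u'\in U$ satisfy
$$u(e)u'(e)<0\text{ for some }e\quad\Longrightarrow\quad u(e')u'(e')\le0\text{ for all }e'.\tag{5}$$
For the cycles of a graph this is the confluence property of Duffin [8].

Suppose that (5) fails for $e,e'$. After negating or interchanging $u$ and $u'$, their entries at $(e,e')$ are $(1,1)$ and $(1,-1)$. Consider the facet $F$ given by $g(e)=1$. The entry $g(e')$ is not constant on $F$, because $v_{e'}$ is not parallel to $v_e$. So $F$ is the convex hull of its two nonempty faces $F_+$ and $F_-$ given by $g(e')=\pm1$. An edge joining them yields $u_0\in U$ with entries $(0,1)$ at $(e,e')$.

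Let $K$ be the span of the edge directions of $F_+$ and $F_-$. Then $d-1=\dim F\le\dim K+1$. Therefore $K$ is the whole $(d-2)$-dimensional space $\{w\in L:w(e)=w(e')=0\}$. A basis of $K$ chosen from $U$, together with $u$ and $u'$, is a basis of $L$. As $u_0-(u-u')/2\in K$, the coefficients of $u_0$ in this basis are not all integers. This contradiction proves (5).

Finally, let $w\in L$, and let $|u|$ denote the number of nonzero entries of $u$. Since $U=-U$ spans $L$, we can write $w=\sum_{u\in U}\lambda_uu$ with $\lambda\ge0$. Choose such a representation with $\sum\lambda_u|u|$ minimum. We claim that no cancellation occurs in it.

Otherwise two vectors $u,u'$ with positive coefficients have opposite signs in some entry. By (5), the vector $t=u+u'$ lies in $\{0,\pm1\}^E$, and $|t|<|u|+|u'|$. In particular $t\in B^\circ$. The points of $B^\circ$ that agree with $t$ on its support therefore form a nonempty face. Let $g$ be a vertex of this face.

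Then $g-t\in B^\circ$. So $t$ is a nonnegative combination $\sum\mu_{u''}u''$ of the vectors $u''=(g-g')/2$ with $g'$ adjacent to $g$. The entry of such a vector at $e$ is $0$ or $g(e)$, and hence $\sum\mu_{u''}|u''|=|t|$. Replacing a small multiple of $u+u'$ by the same multiple of this combination decreases $\sum\lambda_u|u|$. This proves the claim.

A nonzero vector of $L$ is *elementary* if its support is minimal. Its support determines it up to a factor. By the claim, every elementary vector is a multiple of a member of $U$. Thus we have:

**Lemma 4.3** *For an exact norm, the space $L$ has the following property.*

(U) *Every elementary vector is a multiple of a $\{0,\pm1\}$-vector, and the elementary $\{0,\pm1\}$-vectors form a unimodular set.*

### 4.3 Construction of the forest

Let $L\subseteq\mathbb{R}^E$ be any subspace with property (U) on which no coordinate vanishes identically. We show that $L=L(T)$ for an oriented forest $T$ with edge set $E$. Signs of coordinates may be changed freely, since this only reverses edges.

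Let $M$ be the matroid whose circuits are the supports of the elementary vectors of $L$. Its cocircuits are the minimal supports in $L^\perp$. We use three classical facts.

- If all elementary vectors are multiples of $\{0,\pm1\}$-vectors, then $M$ is regular and hence binary (Tutte [17]).
- A unimodular set in a $k$-dimensional space contains at most $k(k+1)/2$ pairwise nonparallel nonzero vectors (Heller [12]).
- A binary matroid without an $M(K_4)$-minor is a direct sum of series-parallel matroids. If it is nonempty, it therefore has a circuit or a cocircuit with at most two elements (Brylawski [3]).

Suppose that $M/X\setminus Y\cong M(K_4)$, where we may take $X$ independent. Restriction to $E\setminus(X\cup Y)$ is injective on the space of all $w\in L$ that vanish on $Y$. Its image is the space of linear dependencies of the minor, which has dimension 3. Each of the seven circuits of $M(K_4)$ has the form $C\setminus X$ for a circuit $C$ of $M$ that avoids $Y$. We obtain seven pairwise nonparallel elementary vectors in a 3-dimensional space, contrary to Heller's bound.

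So $M$ has a circuit or cocircuit with at most two elements, unless $E$ is empty. By assumption no cocircuit is a single element. We use induction on $|E|$, starting with the empty forest.

*Case 1: there is a circuit $\{e\}$.* Then $L=\mathbb{R}\chi_e\oplus L'$ with $L'\subseteq\mathbb{R}^{E\setminus\{e\}}$. Add $e$ as an isolated edge to the forest of $L'$.

*Case 2: there is a cocircuit $\{e,e'\}$.* The coordinates $e$ and $e'$ are proportional on $L$, and by (U) the factor is $\pm1$. We may assume $w(e)=w(e')$ on $L$. Dropping $e'$ is injective and preserves elementary vectors. In the forest of the resulting space, subdivide $e$ into $e$ and $e'$.

*Case 3: neither case applies.* Then there is a circuit $\{e,e'\}$, and we may assume $c=\chi_{e'}-\chi_e\in L$. Regard $L'=\{w\in L:w(e')=0\}$ as a subspace of $\mathbb{R}^{E\setminus\{e'\}}$. It has property (U), and $L=L'+\mathbb{R}c$. Only the coordinate $e$ could vanish identically on $L'$, and that would put us in Case 2. So $L'=L(T')$ for a forest $T'$. Removing $e$ divides its component into two sides.

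Suppose that one side contains only one leaf of $T'$. Then all edges on the path from $e$ to this leaf carry the same flow up to sign. After renaming and reorienting these edges, we may assume that $e$ is incident with the leaf. The other end of $e$ is an inner vertex, since Case 1 does not apply. Attach $e'$ at that vertex as a new pendant edge, oriented like $e$. The resulting forest has the flow space $L'+\mathbb{R}c=L$.

It remains to exclude that one side contains two leaves $a_0,a_1$ and the other two leaves $b_0,b_1$. We may assume that $e$ points towards the second side. Let $p_{jk0}$ be the unit flow along the path from $a_j$ to $b_k$, and let $p_{jk1}=p_{jk0}+c$. Path flows are elementary, and interchanging the coordinates $e$ and $e'$ maps $L$ onto itself. So all eight vectors are elementary. They satisfy
$$p_{jkl}=p_{000}+j\,(p_{100}-p_{000})+k\,(p_{010}-p_{000})+l\,c.$$
The four vectors on the right are independent, since the two differences are nonzero and supported on different sides of $e$. Hence $p_{000},p_{110},p_{101},p_{011}$ are independent as well. But
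$$c=\tfrac12\,(p_{101}+p_{011}-p_{110}-p_{000}),$$
which contradicts (U). This completes the induction.

For an exact norm we have shown that $B^\circ$ is linearly isomorphic to $L(T)\cap[-1,1]^E$, and thus to the dual ball of $\|\cdot\|_T$. A vertex of $B^\circ$ is a flow with values $\pm1$, so every inner vertex of $T$ has even degree. Together with Theorem 3.1 this gives our main result.

**Theorem 4.4** *For a norm on $\mathbb{R}^d$, the following statements are equivalent:*

*i) Every instance of (P) with an even number of points satisfies $I=G/2$.*

*ii) The norm is an even forest norm.*

An even tree has an even number of leaves, and vertices of degree two do not affect the norm. Up to linear isometry, the only exact norm in the plane is therefore the rectilinear norm. In $\mathbb{R}^3$ there are two, the rectilinear and the Chebyshev norm.

## 5 The inverse 1-median problem under an arbitrary norm

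We now ask when the gap determines $I$ up to a constant factor. Assume first that $B$ is a polytope with rational vertices. Then the vertices $h_1,\dots,h_m$ of $B^\circ$ are rational too. With $g_i=\sum_k\lambda_{ik}h_k$, problem (1) becomes
$$\begin{aligned}\text{(LP)}\quad\text{minimize}\quad&\sum_{i=0}^n\sum_{k=1}^m s(P_i,h_k)\lambda_{ik}\\ \text{subject to}\quad&\sum_{k}\lambda_{ik}=1\quad\text{for }i=0,\dots,n,\\&\sum_{i,k}\lambda_{ik}h_k=0,\qquad\lambda\ge0.\end{aligned}$$
A basic optimal solution has at most $n+1+d$ positive variables. So for all but at most $d$ indices $i$, one variable $\lambda_{ik}$ equals 1.

Substitute these values. The remaining positive variables are the unique solution of a system of at most $2d$ equations. Its matrix belongs to a finite set of rational matrices determined by the norm. Its right-hand side is integral after multiplication by a common denominator of the $h_k$. Hence there is a positive integer $\kappa$, depending only on the norm, such that $\kappa\,g_i\cdot v$ is an integer for all $i$ and all vertices $v$ of $B$. Lemma 2.4 ii) gives $I\le\kappa G$.

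For the converse, let $\Lambda$ be the additive group generated by the exposed points of $B^\circ$. If $\Lambda$ is discrete, it is a lattice and $B^\circ$ has finitely many exposed points. Then $B^\circ$ is a lattice polytope, and $B$ has rational vertices in the dual basis.

Suppose that $\Lambda$ is not discrete. Then it contains vectors $b\ne0$ whose dual norm $\beta=\max_{x\in B}b\cdot x$ is arbitrarily small. After doubling we may assume that $b=h_1+\dots+h_k$, where $k$ is even, the $h_j$ are exposed points, and $\beta<1$. Choose $a_j$ with $\partial(a_j)=\{h_j\}$, and choose $a$ with $\|a\|=1$ and $b\cdot a=\beta$. For $R>0$ consider the instance
$$0,\ a,\ Ra_1,\ \dots,\ Ra_k.$$
Since $\|Ra_j-Z\|\ge\|Ra_j\|-h_j\cdot Z$, every $Z$ satisfies
$$f(0)-f(Z)\le b\cdot Z-(\|Z\|+\|a-Z\|-1)\le\beta\|Z\|-\max\{0,\,2\|Z\|-2\}\le\beta.$$
Thus $G\le\beta$.

Assume that $I\le1/2$ for arbitrarily large $R$, and take optimal solutions with their balanced families. The new position of $Ra_j$, divided by $R$, tends to $a_j$. So the corresponding member of the family tends to $h_j$, and the sum $b'$ of these $k$ members tends to $b$.

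Let $y$ be the new position of $a$ and $g\in\partial(y)$ its member of the family. Then $g+b'=-g_0\in B^\circ$. Hence $\|y\|+b'\cdot y\le\|y\|$, that is, $b'\cdot y\le0$. On the other hand, $y$ stays bounded and $b\cdot y\ge\beta-\beta\|a-y\|\ge\beta/2$. This is a contradiction for large $R$. So there are instances with $I>1/2$ and $G\le\beta$, and we conclude:

**Theorem 5.1** *For a norm on $\mathbb{R}^d$, there is a constant $C$ with $I\le CG$ for all instances of (P) if and only if the unit ball is a polytope whose vertices are rational in some basis. The same holds if only instances with an even number of points are admitted.*

For example, there is no such constant for the Euclidean norm with $d\ge2$. Nor is there one when the unit ball is a regular octagon, since its rotation by $\pi/4$ has irrational trace.

## 6 The inverse 1-median problem under the Chebyshev norm in $\mathbb{R}^d$

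### 6.1 Exactness and approximation

Here $B=[-1,1]^d$, and the vertices of $B^\circ$ are the vectors $\pm\chi_j$. For $d\le2$ the norm is isometric to the rectilinear norm, and for $d=3$ it is an even forest norm by (4). For $d\ge4$ the edge vector $(\chi_1+\chi_3)/2$ is half the sum of the four independent edge vectors $(\chi_1\pm\chi_2)/2$ and $(\chi_3\pm\chi_4)/2$. So $U$ is not unimodular, and by Subsection 4.2 the norm is not exact.

In every dimension, each column of (LP) has exactly two nonzero entries, both equal to $\pm1$. The matrix is thus the incidence matrix of a bidirected graph, and basic solutions are half-integral [15, Chapter 36]. This is the matching structure that also underlies [11].

In a basic optimal solution each $g_i$ is therefore the average of two, possibly equal, vertices of $B^\circ$. So $g_i\cdot v\in\{0,\pm1\}$ for all vertices $v$ of $B$. Let $Q_i$ be a point nearest to $P_i$ in the cone $\{y:g_i\cdot y\ge|y_j|\text{ for all }j\}$, on which $g_i\in\partial(y)$. It can be found by linear programming. By Lemma 2.4 ii), the total cost is at most $G\le2I$. We get:

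**Theorem 6.1** *The Chebyshev norm in $\mathbb{R}^d$ is exact if and only if $d\le3$. For all $d$ and $n$ it satisfies $G/2\le I\le G$, and a solution of (P) of cost at most $2I$ can be computed in polynomial time, with $d$ as part of the input.*

### 6.2 The complexity for variable dimension

The hardness proofs of [2] place knapsack data in the weights. With equal weights we use instead fractional matchings in which some edges must be integral. Conforti, Di Summa, Eisenbrand and Wolsey [6] proved hardness of a related mixed-integer flow problem. The chain of routes below is borrowed from Even, Itai and Shamir [9].

Take a 3-SAT formula with $p$ variables and $q$ clauses. We may assume that $p\ge3$ is odd and $q\ge2$ is even. We construct a multigraph $\Gamma$ with *soft* and *rigid* edges.

- Take vertices $t_1,\dots,t_p$ and put $t_{p+1}=t_1$. For each of the two literals of variable $j$, join $t_j$ to $t_{j+1}$ by a path of soft edges with $q$ internal vertices. This is the *route* of the literal.
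- For the $r$-th clause take a new vertex. Join it by rigid edges to the $r$-th internal vertex on the route of each of its literals.
- Join any two internal route vertices by a rigid edge.

The number $p+2pq+q$ of vertices is odd. Call nonnegative edge values $\xi$ *admissible* if they sum to 1 at every vertex and are integral on the rigid edges.

Suppose that the formula is satisfied by some assignment. The routes of the false literals form a cycle, on which we put $\xi=1/2$. Match each clause vertex to its neighbour on the route of a true literal. The remaining $pq-q$ internal vertices can be paired by rigid edges. This gives an admissible $\xi$.

Conversely, let $\xi$ be admissible, and delete the ends of all rigid edges with value 1. An odd number of vertices remains, and $\xi$ is a fractional perfect matching of the soft edges between them. So these edges contain an odd cycle. The two routes of one variable form an even cycle, and hence the odd cycle consists of one route of every variable. Declare these literals false. Each clause vertex is matched by a rigid edge to a vertex outside the cycle, so each clause contains a true literal. Thus an admissible $\xi$ exists if and only if the formula is satisfiable.

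Let $\rho$ be the number of rigid edges and $R=2\rho+3$. Replace each rigid edge $ab$ by a path $a,a',b',b$ with two new vertices. Add a disjoint triangle, which makes the number of vertices even. Orient all edges arbitrarily and call the result $\Gamma'$.

We use one coordinate for every edge of $\Gamma'$ and one further coordinate $0$. For a vertex $z$ of $\Gamma'$, the point $P_z$ has entry $R$ on edges leaving $z$, entry $-R$ on edges entering $z$, and entry $0$ elsewhere. There are two exceptions for each rigid edge: the entry of $P_{a'}$ on $a'b'$ and the entry of $P_{b'}$ on $b'b$ keep their sign but have absolute value $R-2$. Finally we add $P_0=0$ and $P_*=R\chi_0$. The number of points is even, and all points except $P_0$ have norm $R$. We claim that $I\le\rho$ if and only if an admissible $\xi$ exists.

Let $\xi$ be admissible. Extend it by the values $\xi,1-\xi,\xi$ on each subdivided edge and by $1/2$ on the triangle. Let $g_z$ have these values on the edges at $z$, with the signs of $P_z$. Together with $g_*=\chi_0$ and $g_0=-\chi_0$ this is a balanced family. For a rigid edge with $\xi=0$, move $P_{a'}$ by distance 1 so that both its nonzero entries have absolute value $R-1$. For a rigid edge with $\xi=1$, do the same with $P_{b'}$. Leave all other points in place. Then every member of the family is a subgradient at the new position, so $I\le\rho$.

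Conversely, take a solution of cost at most $\rho$ and its balanced family. For a vertex $z$, and also for $z=*$, we have $Q_z\neq0$. So $g_z$ is a convex combination of vectors $h=\pm\chi_j\in\partial(Q_z)$, no two of which are opposite. By (2) each of them satisfies
$$R-h\cdot P_z\le2\|P_z-Q_z\|\le2\rho<R.\tag{6}$$
Thus $g_z$ is supported on the nonzero entries of $P_z$ and has their signs, and its absolute entries sum to 1. In particular $g_*=\chi_0$. Balance in coordinate 0 then forces $g_0=-\chi_0$.

Balance in the other coordinates shows that both ends of an edge have the same absolute entry on it. These values sum to 1 at every vertex, so they read $\xi,1-\xi,\xi$ along a subdivided edge. By the first inequality of (6), $P_{a'}$ is moved by at least 1 if $\xi<1$, and $P_{b'}$ is moved by at least 1 if $\xi>0$. The total cost is at most $\rho$, so $\xi\in\{0,1\}$ on every rigid edge. This gives an admissible $\xi$ for $\Gamma$.

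All coordinates are integers of absolute value at most $2\rho+3$. Hence we have proved:

**Theorem 6.2** *If the dimension is part of the input, then problem (P) under the Chebyshev norm is strongly $\mathcal{NP}$-hard. This holds with equal weights, unit costs, no modification bounds and an even number of points.*

## 7 Conclusions

For equal weights and unbounded moves, the cost of making a given point a 1-median is at least half its optimality gap. This bound is attained for all even numbers of points precisely under the even forest norms. It is correct up to a constant factor precisely when the unit ball is a rational polytope in some basis. The Chebyshev norm is exact up to dimension three. In variable dimension it leads to a strongly $\mathcal{NP}$-hard problem that can be approximated within a factor of 2. We do not know whether this factor can be improved, nor whether (P) is polynomially solvable for even forests given as input when the number of points is odd.
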